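\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Fro}{\mathrm{F}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\title{Unequal Toeplitz blocks, matrix algebras,\\ and the optimal number of outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study matrices made of $\nu\times\nu$ rectangular Toeplitz blocks of different sizes. The admissible preconditioners are those that one unitary transform, independent of the symbol, reduces to diagonal blocks of order $O(\nu)$. We determine how few outliers such a transform can guarantee, in the worst case over normalized symbols of degree one. Suppose that the blocks are unilevel, their size ratios are pairwise distinct, $\nu$ exceeds a constant, and the matrix is large. Then the optimal number of singular values of the error above a small threshold $\epsilon$ has exact order $\nu\epsilon^{-1}\log(1+\epsilon\nu)$. This means $\nu\log\nu$ for fixed $\epsilon>0$ and $\nu^2$ for $\epsilon=0$, whereas equal blocks need at most $2\nu$. The result has two parts: a) a lower bound for every unitary transform, which also applies to the preconditioning of well-conditioned positive definite systems; b) a matching construction, made of Fourier transforms and one sparse unitary factor. We also obtain the sharp worst-case order for multilevel blocks and for $\nu$ growing with the matrix size.
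\end{abstract}

\section{Introduction}

Coupled differential equations and reconstruction problems with missing data lead to matrices of the form
\[
A(F)=\big[T_{n_i,n_j}(f_{ij})\big]_{i,j=1}^{\nu},\qquad F=[f_{ij}]_{i,j=1}^\nu,
\]
whose blocks are rectangular Toeplitz matrices. Let $n=n_1+\dots+n_\nu$ and $n_i/n\to c_i$. The asymptotic singular value and spectral distributions are known for rational ratios $c_i$ \cite{FAS} and for irrational ones \cite{ASS}.

For rational ratios, Barakitis, Donatelli, Ferri, Loi, Serra-Capizzano and Sormani \cite{source} derived a preconditioner $S$ from this analysis. They cut all index ranges into pieces of a common length, drop the couplings between different pieces, and replace the remaining Toeplitz matrices by circulants or similar approximations. For fixed $\nu$, continuous symbols and suitable approximations, they prove that $A(F)-S$ has only $O(1)$ singular values above any $\epsilon>0$ \cite[Theorem 4.2]{source}.

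What is left to improve is the size of this $O(1)$. Take symbols of degree one. If the blocks have equal sizes, $2\nu$ outliers suffice. If the ratios are pairwise distinct, the construction of \cite{source} with Strang circulants can leave $\nu(\nu+1)/4$ or more (Example~\ref{ex:source}). Yet the displacement rank of $A(F)$ is at most $2\nu$ in both cases. We ask whether a better transform removes the loss caused by unequal sizes.

\subsection*{State of the art and novelty}

Circulant-block preconditioners for Toeplitz blocks of equal size go back to \cite{CJ,CO}. Rank minimization within a given algebra is studied in \cite{TDT}. The recent works \cite{AT,GS} treat non-Hermitian block structures and block Jacobi and Gauss--Seidel preconditioners at the level of asymptotic distributions, with a fixed number of blocks. On the negative side, the classical barriers \cite{ST,Serra02,NSV} concern multilevel Toeplitz matrices. For $d$ levels of size $N$, the unavoidable number of outliers has order $N^{d-1}$, which is the size of the boundary and is attained by circulants. A recent unilevel obstruction \cite{FFLS} concerns the particular family of orthogonal Cauchy-like transforms. We know of no earlier lower bound that is caused by the mismatch of the block sizes.

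We allow every unitary transform that is independent of the symbol and leaves diagonal blocks of order $O(\nu)$. We count outliers in the worst case over symbols of degree one with $\|F\|_\infty\le1$. Suppose that the blocks have $d$ levels, with sizes at most $N$ that take at most $K\le\nu$ values on each level. For small $\epsilon$, and for $\mu$ larger than a constant, we prove that the optimal count for the worst sizes has exact order
\begin{equation}\label{eq:main}
\nu N^{d-1}\,\frac{\log(1+\epsilon\mu)}{\epsilon},\qquad \mu=\min\{K,\lfloor\sqrt N\rfloor\}.
\end{equation}
For $d=1$ and large $n$, this order is attained with $\mu=\nu$ by \emph{every} choice of pairwise distinct ratios.

Thus, for fixed $\epsilon$, the quadratic count can be lowered to $O(\nu\log\nu)$, with no rationality assumption, and no admissible transform reaches $o(\nu\log\nu)$. For $\epsilon=0$ the optimal order is $\nu^2$, and it is attained by the recipe of \cite{source} with better placed cuts. In the multilevel setting, which \cite{source} poses as its main open direction, the count exceeds the boundary size $\nu N^{d-1}$ by a factor that is unbounded in $\mu$.

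Two ingredients come from the theory of almost commuting matrices. The construction uses Berg's gradual exchange \cite{Berg}, which we arrange along a binary tree. The lower bound uses a signature obstruction of the kind introduced by Choi \cite{Choi} and Loring \cite{Loring}, following Voiculescu's example \cite{Voi}. We show that it occurs at many scales and that the contributions of the scales add up. A similar accumulation gives the logarithm in the finite Balian--Low theorem of Nitzan and Olsen \cite{NO}. All the facts that we need are proved below by elementary matrix analysis.

Section~\ref{sec:setting} fixes the setting and collects the tools. Section~\ref{sec:upper} gives the construction and Section~\ref{sec:lower} the lower bound. Section~\ref{sec:prec} combines them, passes to preconditioned matrices, and gives examples. Section~\ref{sec:fin} discusses limitations and open problems.

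\section{Problem setting and general theoretical tools}\label{sec:setting}

Let $\mathbf n_i=(n_{i1},\dots,n_{id})$, $i=1,\dots,\nu$, be vectors of positive integers. Let $F=[f_{ij}]$ be a continuous $\nu\times\nu$ matrix-valued function, $2\pi$-periodic in each of its $d$ variables, with Fourier coefficients $\hat F_{\mathbf h}$. We set
\[
A(F)=\big[T_{\mathbf n_i,\mathbf n_j}(f_{ij})\big]_{i,j=1}^\nu,\qquad
T_{\mathbf n_i,\mathbf n_j}(f)=\big[\hat f_{\mathbf x-\mathbf y}\big]_{\mathbf 0\le\mathbf x<\mathbf n_i,\ \mathbf 0\le\mathbf y<\mathbf n_j}.
\]
This matrix has order $n=\sum_i n_{i1}\cdots n_{id}$. We write $\|\cdot\|$ and $\|\cdot\|_\Fro$ for the spectral and Frobenius norms, and $\iota^2=-1$. Since $A(F)$ is a principal submatrix of a structure with equal blocks, $\|A(F)\|\le\|F\|_\infty=\max_{\boldsymbol\theta}\|F(\boldsymbol\theta)\|$. The letter $C$ without a subscript denotes absolute constants.

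\begin{definition}
Let $Q_1,Q_2,\dots$ be mutually orthogonal projections on $\C^n$ with sum $I$. The associated \emph{block algebra} is
\[
\M=\{X:\ XQ_a=Q_aX\text{ for all }a\},
\]
and its \emph{width} is $\max_a\rank Q_a$.
\end{definition}

Equivalently, $\M$ consists of the matrices $U(B_1\oplus B_2\oplus\cdots)U^*$, with a fixed unitary $U$ and fixed block orders. Width one gives the usual commutative algebras. When the $n_i$ are multiples of the common length, the circulant-based preconditioner of \cite{source} lies in an algebra of width $\nu$. The Frobenius optimal approximation of $X$ in $\M$ is $\cP(X)=\sum_aQ_aXQ_a$, and $\|\cP(X)\|\le\|X\|$.

\begin{definition}
For $\epsilon\ge0$, let $\rk_\epsilon X$ be the number of singular values of $X$ larger than $\epsilon$. The \emph{outlier count} of $\M$ is
\[
r_\epsilon(\M)=\max_F\ \min_{S\in\M}\ \rk_\epsilon\big(A(F)-S\big),
\]
where $F$ ranges over the trigonometric polynomials of degree at most one in each variable with $\|F\|_\infty\le1$.
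\end{definition}

The algebra may depend on the sizes and on $\epsilon$, and $S$ may depend on $F$ in any way. The algebra must not depend on $F$, since any single Hermitian matrix lies in an algebra of width one.

The upper bound uses the first of the following assumptions, and the lower bound uses the second.

\begin{assumption}\label{as:upper}
All $n_{il}$ are at most $N$. For each level $l$, the numbers $n_{1l},\dots,n_{\nu l}$ take at most $K\le\nu$ distinct values. We set $\mu=\min\{K,\lfloor\sqrt N\rfloor\}$.
\end{assumption}

\begin{assumption}\label{as:lower}
We have $\mathbf n_i=(n_i,\mathbf n')$, with $n_1\le\dots\le n_\nu$ and $\mathbf n'$ independent of $i$. The product of the entries of $\mathbf n'$ is $M$, with $M=1$ if $d=1$. Moreover, $\mu$ is a positive integer such that any $\mu$ consecutive integers contain $n_j$ for at most $2\nu/\mu$ indices $j$.
\end{assumption}

Assumption~\ref{as:lower} implies $\mu\le2\nu$. Our bounds are expressed through
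\[
\Phi_\epsilon(\mu)=\frac{\log(1+\epsilon\mu)}{\epsilon},\qquad\Phi_0(\mu)=\mu .
\]
Note that
\begin{equation}\label{eq:phi}
\Phi_\epsilon(\mu)/t\le\Phi_{t\epsilon}(\mu)\le\Phi_\epsilon(\mu)\le\mu\qquad(t\ge1).
\end{equation}

\subsection{Small-norm perturbations and a signature lemma}

Besides $\rk_\delta X=\min\{\rank R:\|X-R\|\le\delta\}$, we use the convex function
\[
\Delta_\delta(X)=\min\{\|R\|_\Fro:\ \|X-R\|\le\delta\}=\Big(\sum_j(\sigma_j(X)-\delta)_+^2\Big)^{1/2}.
\]
If $X$ is Hermitian, both minima are attained at Hermitian matrices $R$. Both quantities are invariant under adjoints, and neither increases when $X$ is multiplied by a contraction. Moreover,
\begin{gather}
\rk_{\delta+\delta'}(X+Y)\le\rk_\delta X+\rk_{\delta'}Y,\qquad
\Delta_{\delta+\delta'}(X+Y)\le\Delta_\delta(X)+\Delta_{\delta'}(Y),\notag\\
\delta^2\rk_{2\delta}X\le\Delta_\delta(X)^2\le\|X\|^2\rk_\delta X.\label{eq:compare}
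\end{gather}

\begin{lemma}\label{lem:power}
Let $\|X\|\le1$ and $\rk_\epsilon(X-S)\le r$ for some $S\in\M$. If $m\ge1$ is an integer and $2m\epsilon\le\delta$, then $\Delta_\delta\big(X^m-\cP(X^m)\big)^2\le8mr$.
\end{lemma}

\begin{proof}
Every unitary matrix $V=\sum_a\pm Q_a$ commutes with $S$, so $\rk_{2\epsilon}(X-VXV)\le2r$. Telescoping gives $\rk_{2m\epsilon}(X^m-VX^mV)\le2mr$. This difference has norm at most $2$, so $\Delta_\delta(X^m-VX^mV)^2\le8mr$ by \eqref{eq:compare}. The average of $VX^mV$ over all signs is $\cP(X^m)$, and $\Delta_\delta$ is convex.
\end{proof}

\begin{lemma}\label{lem:bessel}
If $\Delta_\delta\big(\sum_i\xi_iX_i\big)^2\le\beta$ for all signs $\xi_i=\pm1$, then $\sum_i\Delta_\delta(X_i)^2\le\beta$.
\end{lemma}

\begin{proof}
Choose $R(\xi)$ with $\|\sum_i\xi_iX_i-R(\xi)\|\le\delta$ and $\|R(\xi)\|_\Fro^2\le\beta$. Let $R_i$ be the average of $\xi_iR(\xi)$ over all $\xi$. Then $\|X_i-R_i\|\le\delta$, and $\sum_i\|R_i\|_\Fro^2\le\beta$ by Bessel's inequality.
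\end{proof}

\begin{lemma}\label{lem:signature}
Let $L_0$ be Hermitian and unitary. Let $L'$ be Hermitian and unitarily similar to a direct sum of blocks of trace zero and order at most $D$, where $D\ge2$. Then
\[
|\tr L_0|\le4D\,\rk_{\eta}(L_0-L'),\qquad\eta=\frac1{2D}.
\]
\end{lemma}

\begin{proof}
Put $t=\rk_\eta(L_0-L')$. Let $a_\pm$ be the multiplicity of the eigenvalue $\pm1$ of $L_0$, and let $a'_\pm$ be the number of eigenvalues of $L'$ within $\eta$ of $\pm1$. A Hermitian perturbation of rank $t$ lowers a multiplicity by at most $t$. Weyl's perturbation theorem therefore gives $a'_\pm\ge a_\pm-t$. It follows that $|a'_\pm-a_\pm|\le t$ and that $L'$ has at most $2t$ other eigenvalues.

The blocks containing these other eigenvalues have total order at most $2tD$. Any remaining block has trace zero, so its numbers of eigenvalues near $1$ and near $-1$ differ by at most $D\eta<1$, and hence are equal. Thus $|a'_+-a'_-|\le2tD$ and $|a_+-a_-|\le2tD+2t\le4tD$.
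\end{proof}

\section{Approximation by circulants and gradual exchanges}\label{sec:upper}

A cut in the index range affects every block that extends beyond it, so one cut can cost about $\nu$ outliers. We replace most cuts by gradual exchanges, whose error is small in norm. The exchanges are arranged so that the end of each block meets only logarithmically many of them.

The \emph{cyclic shift} of an integer interval sends $e_x$ to $e_{x+1}$, and the last basis vector to the first.

\begin{lemma}\label{lem:transform}
Let Assumption~\ref{as:upper} hold with $d=1$, and let $P_i\in\C^{N\times n_i}$ consist of the first $n_i$ columns of $I_N$. Let $m\in\{1,2,\dots,\infty\}$ and $\varphi=\Phi_{1/m}(\mu)$. There exist unitary matrices $U\in\C^{N\times N}$ and $U_i\in\C^{n_i\times n_i}$, a diagonal unitary matrix $\Omega$, and a direct sum $\widetilde Z$ of at most $C\varphi$ cyclic shifts, such that
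\[
\|U\Omega U^*-\widetilde Z\|\le\frac\pi m,\qquad\rank(UP_i-P_iU_i)\le C\varphi\quad(i=1,\dots,\nu).
\]
Each $U_i$ is a unitary matrix with at most two nonzero entries per row, multiplied by a direct sum of Fourier matrices.
\end{lemma}

\begin{proof}
\emph{Segments.} If $\mu\le m$, put $p=w=0$ and $\ell=\mu$. If $\mu>m$, put
\[
p=\lceil2\log_2(\mu/m)\rceil,\qquad w=pm,\qquad\ell=w+1.
\]
Let $0=x_0<x_1<\dots<x_k$ be the distinct values among $0$ and the numbers $\ell\lfloor n_i/\ell\rfloor$. The \emph{segments} $[x_a,x_{a+1})$, $0\le a<k$, have length at least $\ell>w$. Let $Z$ be the direct sum of the cyclic shifts of the segments and of the possibly empty interval $[x_k,N)$. Define $\widetilde Z$ in the same way after merging the segments in consecutive groups of $2^p$, the last group being possibly smaller.

We have $k\le\min\{K,N/\ell\}$, and either $K=\mu$ or $N<4\mu^2$. Hence $k\le4\mu$ in the first case, and $k\le4\mu^2/m\le4m2^p$ in the second. In both cases $\ell$ and the number of cycles of $\widetilde Z$ are at most $C\varphi$.

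\emph{A path of unitary matrices.} For $0\le j\le p$, a \emph{run of level $j$} is a nonempty set $[c2^j,(c+1)2^j)\cap\{0,\dots,k-1\}$ with $c$ an integer. Let $\Gamma_j\in\C^{k\times k}$ be the direct sum of the cyclic shifts of these runs. Then $\Gamma_0=I$ and $\Gamma_j=\Xi_j\Gamma_{j-1}$. Here the permutation $\Xi_j$ acts inside each run of level $j$: it swaps the first elements of its two subruns of level $j-1$, and it does nothing if there is only one subrun. Set
\[
\Xi_j(\alpha)=\tfrac12(I+\Xi_j)+\tfrac12\e^{\iota\pi\alpha}(I-\Xi_j),\qquad0\le\alpha\le1 .
\]
These matrices are unitary and join $I$ to $\Xi_j$. We sample $\Xi_j(\alpha)\Gamma_{j-1}$ at $\alpha=1,1-1/m,\dots,0$, successively for $j=p,\dots,1$ and without repeating endpoints. This gives unitary matrices $u_0,\dots,u_w$ with
\[
u_0=\Gamma_p,\qquad u_w=I,\qquad\|u_{y+1}-u_y\|\le\pi/m .
\]
For $p=0$ the path consists of $u_0=I$ alone.

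\emph{The transform.} Define a unitary matrix $V$ of order $N$ by
\[
Ve_{x_a+y}=\sum_{c=0}^{k-1}(u_y)_{ca}\,e_{x_c+y}\qquad(0\le a<k,\ 0\le y\le w),
\]
and let $V$ fix all other basis vectors. For $y<w$, the matrix $\widetilde ZV-VZ$ maps the span of $\{e_{x_a+y}\}_a$ into the span of $\{e_{x_a+y+1}\}_a$, and acts there as $u_y-u_{y+1}$.

It vanishes on all remaining basis vectors. This is clear except for the last vector of a segment. The matrix $V$ fixes the last vector of segment $a$, and both $\widetilde ZV$ and $VZ$ send it to $e_{x_c}$, where $e_c=\Gamma_pe_a$. Therefore $\|VZV^*-\widetilde Z\|\le\pi/m$. Write $Z=\mathbb F\Omega\mathbb F^*$, where $\mathbb F$ is a direct sum of Fourier matrices, and put $U=V\mathbb F$.

\emph{Truncation.} Let $u_y=\Xi_j(\alpha)\Gamma_{j-1}$. In each run of level $j$ we have $u_ye_c=e_{c+1}$, except when $c$ is the last element of a subrun. The one or two exceptional columns are supported on the first elements of the subruns. Thus $u_y$, and hence $V$, splits into unitary cells of order at most two on disjoint sets of rows and columns. Each cell of $u_y$ lies within one run of level $j$. Consequently, for any $a$, at most three columns $c<a$ of $u_y$ belong to a cell that involves an index $\ge a$.

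Fix $i$ and let $x_a=\ell\lfloor n_i/\ell\rfloor$. Keep the cells of $V$ whose row and column indices are all smaller than $x_a$. Complete them to a unitary matrix $V_i$ of order $n_i$ by matching the unused rows and columns with a permutation. Then $VP_i-P_iV_i$ has at most $3w+\ell$ nonzero columns.

Let $\mathbb F_i$ be the direct sum of the first $a$ blocks of $\mathbb F$ and of $I_{n_i-x_a}$, and put $U_i=V_i\mathbb F_i$. Then
\[
UP_i-P_iU_i=V(\mathbb FP_i-P_i\mathbb F_i)+(VP_i-P_iV_i)\mathbb F_i
\]
has rank at most $3w+2\ell\le C\varphi$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:upper} hold and let $m\in\{1,2,\dots,\infty\}$. There are a block algebra $\M$ of width at most $\nu$ and a linear map $F\mapsto S(F)\in\M$ on continuous symbols with the following properties.
\begin{enumerate}
\item For fixed $d$, the transform of $\M$ and its inverse cost $O(n\log n)$ operations.
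\item $S(I)=I$ and $\|S(F)\|\le\|F\|_\infty$. If $F\ge0$, then $S(F)\ge0$.
\item If $F$ has degree at most $g\ge1$ in each variable, then $A(F)-S(F)=R+E$ with
\[
\rank R\le C\,dg\,\nu N^{d-1}\Phi_{1/m}(\mu),\qquad
\|E\|\le\frac\pi m\sum_{\mathbf h}|\mathbf h|_1\|\hat F_{\mathbf h}\| .
\]
\end{enumerate}
In particular, for each $0\le\epsilon\le1$ a suitable $m$ gives $r_\epsilon(\M)\le C_d\,\nu N^{d-1}\Phi_\epsilon(\mu)$, where $C_d$ depends only on $d$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:transform} on each level $l$, marking its matrices with a superscript $(l)$. Put
\[
P=\bigoplus_i\bigotimes_lP_i^{(l)},\qquad
\mathbf U=\bigoplus_i\bigotimes_lU_i^{(l)},\qquad
\widehat U=I_\nu\otimes\bigotimes_lU^{(l)} .
\]
For a $d$-tuple $X$ of unitary matrices, write $F(X)=\sum_{\mathbf h}\hat F_{\mathbf h}\otimes\bigotimes_l(X^{(l)})^{h_l}$. Up to a permutation, $F(\Omega)$ is a direct sum of samples $F(\boldsymbol\theta_{\mathbf x})$, with $\mathbf x\in\{0,\dots,N-1\}^d$. It is therefore defined for every continuous $F$. We set
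\[
S(F)=\mathbf U\,P^*F(\Omega)P\,\mathbf U^* .
\]
Up to a permutation, $P^*F(\Omega)P$ is the direct sum over $\mathbf x$ of the principal submatrices of $F(\boldsymbol\theta_{\mathbf x})$ with index sets $\{i:\mathbf x<\mathbf n_i\}$. This defines $\M$ and proves items 1 and 2.

Replacing one tensor factor at a time, we find $\rank(\widehat UP-P\mathbf U)\le Cd\nu N^{d-1}\varphi$. The matrix $P\mathbf U^*-\widehat U^*P$ has the same rank. Hence $S(F)$ differs from $P^*F(W)P$ by at most twice this rank, where $W^{(l)}=U^{(l)}\Omega^{(l)}U^{(l)*}$. Next, $\|W^{(l)}-\widetilde Z^{(l)}\|\le\pi/m$ gives
\[
\|F(W)-F(\widetilde Z)\|\le\frac\pi m\sum_{\mathbf h}|\mathbf h|_1\|\hat F_{\mathbf h}\| .
\]
Finally, a column of $P^*F(\widetilde Z)P-A(F)$ vanishes unless, on some level, its index is among the first $g$ or the last $g$ of its cycle. There are at most $Cdg\nu N^{d-1}\varphi$ such columns. This proves item 3.

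For the symbols in the definition of $r_\epsilon$, the sum in item 3 is at most $d3^d$. Take $m=\lceil\pi d3^d/\epsilon\rceil$, or $m=\infty$ if $\epsilon=0$, and use \eqref{eq:phi}.
\end{proof}

\begin{remark}\label{rem:strong}
The strong cluster of \cite[Theorem 4.2]{source} is retained, for arbitrary sizes. Let $d=1$ and fix $\nu$ and $m$. Then $\rank(V-I)\le kw$, the number of cycles of $Z$, and $\varphi$ are bounded independently of $n$. Hence $A(F)-S(F)$ has bounded rank for each polynomial $F$. By item 2 and uniform approximation, it is strongly clustered at zero for each continuous $F$.

The construction also applies when the $f_{ij}$ are $s\times t$ matrices, as in \cite{source}. One uses $\mathbf U\otimes I_s$ on the left and $\mathbf U\otimes I_t$ on the right, and the rank bound is multiplied by $\max\{s,t\}$.
\end{remark}

\section{A barrier for arbitrary unitary transforms}\label{sec:lower}

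A \emph{test symbol} is a function $G$ or $G\e^{\iota\theta_1}$, where $G$ is a constant unitary $\nu\times\nu$ matrix with one nonzero entry in each row.

\begin{theorem}\label{thm:lower}
For every $\kappa\ge1$ there are positive constants $c,\epsilon_0,\mu_0$, depending only on $\kappa$, with the following property. Let Assumption~\ref{as:lower} hold with $\mu\ge\mu_0$, let $0\le\epsilon\le\epsilon_0$, and let $\M$ be a block algebra of width at most $\kappa\nu$. Then some test symbol $F$ satisfies
\[
\rk_\epsilon\big(A(F)-S\big)\ge c\,\nu M\,\Phi_\epsilon(\mu)\qquad\text{for all }S\in\M .
\]
\end{theorem}

The proof first isolates one block on which $\M$ behaves like an algebra of bounded width. The shorter blocks induce truncation projections on it. Each sufficiently long window of these projections produces a signature obstruction, and we add the obstructions over all windows.

\begin{proof}
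Let $r$ be the maximum of $\min_{S\in\M}\rk_\epsilon(A(F)-S)$ over the test symbols, and put $\rho=r/\nu$. Let $b\ge4$ be an even integer, to be fixed in Step 4 in terms of $\kappa$. Set
\[
\delta=1/b,\qquad\epsilon_0=\delta/2,\qquad m=\min\{\mu,\lfloor\delta/(2\epsilon)\rfloor\},
\]
with $m=\mu$ if $\epsilon=0$. Thus $1\le m\le\mu$ and $2m\epsilon\le\delta$. The constants $C$ below do not depend on $b$. We take $\mu_0\ge6$, so that $\nu\ge3$ and $k=\lfloor\nu/3\rfloor\ge\nu/5$.

\medskip\noindent\emph{Step 1: selection of one block.}
Put $E_{ij}=A(e_ie_j^T)$ and $Y_i=A(e_ie_i^T\e^{\iota\theta_1})^m$. For each $h$, every sum $\sum_i\pm E_{i,i+h}$, with indices modulo $\nu$, is generated by a test symbol. Every sum $\sum_i\pm Y_i$ equals $A(G\e^{\iota\theta_1})^m$ for a diagonal unitary $G$. Lemmas~\ref{lem:power} and~\ref{lem:bessel} give
\[
\sum_{i,j}\Delta_\delta\big(E_{ij}-\cP(E_{ij})\big)^2\le8\nu r,\qquad
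\sum_i\Delta_\delta\big(Y_i-\cP(Y_i)\big)^2\le8mr .
\]
Divide these inequalities by $\nu$ and $m$, respectively, add them, and average over $k<i\le2k$. We obtain an index $i$ in this range, fixed from now on, with
\begin{equation}\label{eq:row}
\sum_j\Delta_\delta\big(E_{ij}-\cP(E_{ij})\big)^2\le80r,\qquad
\Delta_\delta\big(Y_i-\cP(Y_i)\big)^2\le80m\rho .
\end{equation}
Write $Y=Y_i$, $Y'=\cP(Y)$, $\Pi=E_{ii}$, and
\[
\Pi_j=E_{ij}E_{ij}^*,\qquad B_j=\cP(E_{ij})\cP(E_{ij})^*\in\M .
\]
Here $0\le B_j\le I$, and $\Pi_j$ projects onto those coordinates of block $i$ whose first index $x$ satisfies $x<n_j$. We have $\Delta_{2\delta}(\Pi_j-B_j)\le2\Delta_\delta(E_{ij}-\cP(E_{ij}))$. By \eqref{eq:row}, there are Hermitian matrices $R_j$ and a matrix $R_Y$ with
\begin{align}
\|\Pi_j-B_j-R_j\|&\le2\delta,&\sum_j\|R_j\|_\Fro^2&\le320r,\label{eq:Rj}\\
\|Y-Y'-R_Y\|&\le\delta,&\|R_Y\|_\Fro^2&\le80m\rho.\label{eq:RY}
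\end{align}

\medskip\noindent\emph{Step 2: reduction to bounded width.}
Let $\Theta=k^{-1}\sum_{j>\nu-k}B_j$, so that $\Theta\in\M$ and $0\le\Theta\le I$. For these $j$ we have $n_j\ge n_i$ and $\Pi_j=\Pi$. Hence $\Delta_{2\delta}(\Pi-\Theta)^2\le C\rho$ by \eqref{eq:Rj}. Moreover,
\[
\tr(Q_aB_j)=\|Q_aE_{ij}Q_a\|_\Fro^2\le\tr(Q_aE_{ij}^*E_{ij})\le\tr(Q_aE_{jj}).
\]
Since $\sum_jE_{jj}=I$, it follows that $\tr(Q_a\Theta)\le\kappa\nu/k\le5\kappa$. The spectral projection $q\in\M$ of $\Theta$ for the interval $(1/2,1]$ therefore satisfies
\begin{equation}\label{eq:qrank}
\rank(qQ_a)\le10\kappa\qquad\text{for every }a .
\end{equation}
We have $q-\Theta=\psi(\Theta)(\Theta-\Theta^2)$, where $\psi(t)=-1/(1-t)$ for $t\le1/2$ and $\psi(t)=1/t$ otherwise. Here $\|\psi(\Theta)\|\le2$, and
\[
\Theta-\Theta^2=(I-\Theta)(\Theta-\Pi)-(\Theta-\Pi)\Pi .
\]
Hence $\Delta_{10\delta}(\Pi-q)\le5\Delta_{2\delta}(\Pi-\Theta)$. So there is a Hermitian $R_q$ with
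\begin{equation}\label{eq:Rq}
\|\Pi-q-R_q\|\le10\delta,\qquad\|R_q\|_\Fro^2\le C\rho .
\end{equation}

\medskip\noindent\emph{Step 3: the signature of a window.}
A \emph{window} is an interval $J\subseteq\{1,\dots,k\}$ whose length is a multiple of $b$ and at least $2b\nu/\mu$. Split it into consecutive intervals $J_1,\dots,J_b$ of equal length. An interval used as a subscript of $\Pi$, $B$ or $R$ denotes an average; for instance, $R_J=|J|^{-1}\sum_{j\in J}R_j$. Define
\[
\tau(x)=\frac{2\pi}{|J|}\,\#\{j\in J:\ n_j\le x\},\qquad x\in\mathbb Z .
\]
Then $\tau(0)=0$ and $\tau(x)=2\pi$ for $x\ge n_i$. Since $m\le\mu$, Assumption~\ref{as:lower} gives
\begin{equation}\label{eq:slow}
0\le\tau(x+m)-\tau(x)\le2\pi\delta .
\end{equation}

Consider the closed $1$-Lipschitz curve
\[
\gamma(t)=\big(\cos t,\ (\sin t)_+,\ (-\sin t)_+\big),\qquad0\le t\le2\pi,
\]
and its increments $z_l=\gamma(2\pi l/b)-\gamma(2\pi(l-1)/b)\in\mathbb R^3$. They satisfy $|z_l|\le2\pi/b$ and $\sum_{l=1}^bz_l=0$. Define, componentwise,
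\[
(X_1,X_2,X_3)=-\sum_{l=1}^bz_l\,\Pi_{J_l}.
\]
These are real diagonal matrices supported on block $i$. The set $\{j\in J:n_j\le x\}$ is an initial part of $J$. Therefore their entries at first index $x$ form the vector $\tilde\gamma(\tau(x))-(1,0,0)$, where $\tilde\gamma$ is the piecewise linear interpolant of $\gamma$ at the points $2\pi l/b$. Note that $|\tilde\gamma-\gamma|\le2\pi\delta$. Also,
\begin{equation}\label{eq:support}
X_h=X_h\Lambda_J\qquad(h=1,2,3),
\end{equation}
where $\Lambda_J$ projects onto the coordinates of block $i$ with $n_{\min J}\le x<n_{\max J}$. Disjoint windows have mutually orthogonal projections $\Lambda_J$.

On $\C^n\oplus\C^n$ put
\[
\Sigma=\begin{bmatrix}I&0\\0&-I\end{bmatrix},\qquad
H=\begin{bmatrix}X_1&X_2+X_3Y\\(X_2+X_3Y)^*&-X_1\end{bmatrix},\qquad L=\Sigma+H .
\]
We claim that there is a Hermitian unitary matrix $L_0$ with
\begin{equation}\label{eq:L0}
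\|L-L_0\|\le12\pi\delta,\qquad\tr L_0=-2mM .
\end{equation}
Outside block $i$ take $L_0=\Sigma$. On block $i$, the matrix $L$ is a direct sum of $M$ identical copies, and we describe one. Let $e_x^+$ and $e_x^-$, $0\le x<n_i$, be the basis vectors of the two summands. The matrix $Y$ increases $x$ by $m$.

Let $x_*$ be the least integer with $\tau(x_*)\ge\pi$. By \eqref{eq:slow}, $\tau(x_*+m-1)<\pi+2\pi\delta<2\pi$. Hence $0<x_*\le n_i-m$. Form the pairs
\[
(e_x^+,e_x^-)\quad(0\le x<x_*),\qquad(e_{x+m}^+,e_x^-)\quad(x_*\le x<n_i-m).
\]
On each pair let $L_0$ be the reflection
\[
\begin{bmatrix}\cos\tau(x)&|\sin\tau(x)|\\|\sin\tau(x)|&-\cos\tau(x)\end{bmatrix}.
\]
Exactly $2m$ vectors are left. They are the $e_x^+$ with $x_*\le x<x_*+m$, for which $|\tau(x)-\pi|\le2\pi\delta$, and the $e_x^-$ with $n_i-m\le x<n_i$, for which $|\tau(x)-2\pi|\le2\pi\delta$. On all of them let $L_0=-1$. This gives the stated trace.

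We have $\sin\tau(x)\ge0$ for $x<x_*$ and $\sin\tau(x)\le0$ for $x\ge x_*$. Together with \eqref{eq:slow} and $|\tilde\gamma-\gamma|\le2\pi\delta$, this shows that every entry of $L-L_0$ has modulus at most $4\pi\delta$. This Hermitian matrix has at most three nonzero entries per row, so \eqref{eq:L0} follows.

\medskip\noindent\emph{Step 4: the cost of a window.}
Define $H'$ in the same way as $H$, with $Y'$ in place of $Y$ and with
\[
(X_1',X_2',X_3')=-\sum_{l=1}^bz_l\,B_{J_l}.
\]
The four blocks of $H'$ lie in $\M$. Write $\hat X=X\oplus X$ and put $L'=\Sigma+\hat qH'\hat q$. For every $a$, the range of $\hat q\hat Q_a$ is invariant under $L'$. It has dimension at most $20\kappa$ by \eqref{eq:qrank}. The trace of $L'$ on it is zero, because the two diagonal blocks are opposite. On the kernel of $\hat q$, the matrix $L'$ is a direct sum of copies of $\operatorname{diag}(1,-1)$. Lemma~\ref{lem:signature} with $D=20\kappa$, together with \eqref{eq:compare} and \eqref{eq:L0}, gives
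\begin{equation}\label{eq:obstruction}
2mM\le(80\kappa)^3\,\Delta_{1/(80\kappa)}(L_0-L')^2 .
\end{equation}

We bound the right-hand side in terms of
\[
v_J=\frac1b\sum_{l=1}^b\|R_{J_l}-R_J\|_\Fro^2,\qquad
w_J=\|\Lambda_JR_Y\|_\Fro^2+\|\Lambda_JR_q\|_\Fro^2+\|\Lambda_JYR_q\|_\Fro^2 .
\]
Since $H=\hat\Pi H\hat\Pi$, we have
\[
L-L'=(\hat\Pi-\hat q)H+\hat qH(\hat\Pi-\hat q)+\hat q(H-H')\hat q .
\]
By \eqref{eq:Rq} and $\|H\|\le C$, the first two terms add up to $\hat R_qH+\hat qH\hat R_q$ plus a matrix of norm at most $C\delta$. By \eqref{eq:support},
\[
\|\hat R_qH\|_\Fro=\|H\hat R_q\|_\Fro\le C\sqrt{w_J}.
\]
For the third term we use \eqref{eq:Rj} and $\sum_lz_l=0$. Up to a matrix of norm at most $4\pi\delta$, the difference $X_h-X_h'$ equals
\[
-\sum_l(z_l)_h\,(R_{J_l}-R_J),
\]
whose Frobenius norm is at most $2\pi\sqrt{v_J}$. Finally,
\[
X_3Y-X_3'Y'=X_3\Lambda_J(Y-Y')+(X_3-X_3')Y',
\]
and \eqref{eq:RY} applies to the first summand. Including \eqref{eq:L0}, we obtain an absolute constant $C_1$ such that
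\[
\Delta_{C_1\delta}(L_0-L')^2\le C(v_J+w_J).
\]
Now fix the even integer $b\ge\max\{4,80\kappa C_1\}$. Then \eqref{eq:obstruction} yields $c_1>0$, depending only on $\kappa$, such that
\begin{equation}\label{eq:window}
v_J+w_J\ge c_1mM\qquad\text{for every window }J .
\end{equation}

\medskip\noindent\emph{Step 5: summation over scales.}
The constants $C_2,C_3,\dots$ depend only on $\kappa$. Let $k_0$ be the largest power of $b$ not exceeding $k$, so that $k_0\ge\nu/(5b)$. For $1\le b^p<k_0$, let $\mathcal J_p$ be the partition of $\{1,\dots,k_0\}$ into $b^p$ equal intervals. We define $v_J$ as above for all these intervals. The identity
\[
|J|\,v_J=\sum_l|J_l|\,\|R_{J_l}\|_\Fro^2-|J|\,\|R_J\|_\Fro^2
\]
telescopes over $p$. By \eqref{eq:Rj},
\begin{equation}\label{eq:telescoping}
\sum_p\sum_{J\in\mathcal J_p}|J|\,v_J\le\sum_{j\le k_0}\|R_j\|_\Fro^2\le320r .
\end{equation}

If $1\le b^p\le\mu/(10b^2)$, then $k_0/b^p\ge2b\nu/\mu\ge b$, so $\mathcal J_p$ consists of windows. Their projections $\Lambda_J$ are mutually orthogonal. Hence $\sum_{J\in\mathcal J_p}w_J\le Cm\rho$ by \eqref{eq:RY} and \eqref{eq:Rq}. Put $\lambda=r/(\nu M)=\rho/M$. By \eqref{eq:window}, there is $C_2$ such that
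\[
\sum_{J\in\mathcal J_p}|J|\,v_J\ge\tfrac12c_1mMk_0
\qquad\text{whenever}\quad1+C_2\lambda\le b^p\le\frac{\mu}{10b^2}.
\]
By \eqref{eq:telescoping}, at most $C_3\lambda/m$ integers $p$ lie in this range. Their number is also at least $\log_b\big(\mu/(10b^2(1+C_2\lambda))\big)-1$. Therefore
\[
\mu\le10b^3(1+C_2\lambda)\,b^{C_3\lambda/m}.
\]
Choose $\mu_0>10b^3(1+C_2)b^{C_3}$. This excludes $\lambda\le1$. With $y=\lambda/m$ we then have $\mu/m\le C_4\,y\,b^{C_3y}$, and so
\[
1+\mu/m\le(1+C_4y)\,b^{C_3y}\le\e^{C_5y}.
\]
In other words,
\[
r\ge C_5^{-1}\,\nu M\,m\log(1+\mu/m).
\]
If $m=\mu$, then $m\log(1+\mu/m)=\mu\log2\ge\Phi_\epsilon(\mu)\log2$. Otherwise $\delta/(4\epsilon)\le m\le1/\epsilon$, and $m\log(1+\mu/m)\ge\frac\delta4\Phi_\epsilon(\mu)$. The theorem follows.
\end{proof}

\section{Sharp outlier counts and preconditioning}\label{sec:prec}

We first record that the two bounds match.

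\begin{theorem}\label{thm:sharp}
Let $\kappa\ge1$, and let $c,\epsilon_0,\mu_0$ be as in Theorem~\ref{thm:lower}. Suppose that Assumptions~\ref{as:upper} and~\ref{as:lower} hold with the same $\mu\ge\mu_0$ and with $M=N^{d-1}$. Then, for $0\le\epsilon\le\epsilon_0$,
\[
c\,\nu N^{d-1}\Phi_\epsilon(\mu)\ \le\ \min_{\operatorname{width}\M\le\kappa\nu}r_\epsilon(\M)\ \le\ C_d\,\nu N^{d-1}\Phi_\epsilon(\mu).
\]
Such sizes exist for all $d$, $N$ and $K\le\nu$ with $\min\{K,\lfloor\sqrt N\rfloor\}\ge\mu_0$. Hence, in this range, \eqref{eq:main} is the exact worst-case order under Assumption~\ref{as:upper}.
\end{theorem}

\begin{proof}
The bounds are Theorems~\ref{thm:upper} and~\ref{thm:lower}. For the existence statement, take
\[
\mathbf n_i=\big(\lfloor N/\mu\rfloor\,\lceil i\mu/\nu\rceil,\ N,\dots,N\big).
\]
The first components are at most $N$ and take $\mu\le K$ values. These values are at least $\lfloor N/\mu\rfloor\ge\mu$ apart, and each occurs at most $\lceil\nu/\mu\rceil\le2\nu/\mu$ times.
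\end{proof}

The same order governs the cluster at $1$. Let $\mathcal H$ be the set of Hermitian-valued symbols of degree at most one in each variable with $I\le F\le3I$. The corresponding matrices $A(F)$ are positive definite, with condition number at most $3$.

\begin{theorem}\label{thm:prec}
The following statements hold.
\begin{enumerate}
\item Let Assumption~\ref{as:upper} hold and let $0\le\epsilon\le1$. One can choose $m$ in Theorem~\ref{thm:upper} so that, for every $F\in\mathcal H$, the matrix $S(F)$ is positive definite and $S(F)^{-1}A(F)$ has at most $C_d'\,\nu N^{d-1}\Phi_\epsilon(\mu)$ eigenvalues and singular values outside $[1-\epsilon,1+\epsilon]$. The constant $C_d'$ depends only on $d$.
\item Assume the hypotheses of Theorem~\ref{thm:lower}, with $\epsilon\le\epsilon_0/18$. There is $F\in\mathcal H$ such that, for every invertible $S\in\M$, the matrix $S^{-1}A(F)$ has at least $\frac c{72}\,\nu M\Phi_\epsilon(\mu)$ singular values outside $[1-\epsilon,1+\epsilon]$. The same holds for eigenvalues and Hermitian positive definite $S\in\M$, possibly with another $F$. In both cases $A(F)$ has at most three nonzero entries per row.
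\end{enumerate}
\end{theorem}

\begin{proof}
For item 1, write $A=A(F)$ and $S=S(F)\ge I$. Apply Theorem~\ref{thm:upper} to $F/3$ with threshold $\epsilon/3$. By \eqref{eq:phi}, $r=\rk_\epsilon(A-S)\le3C_d\,\nu N^{d-1}\Phi_\epsilon(\mu)$. Both $S^{-1}A-I$ and $S^{-1/2}AS^{-1/2}-I$ have at most $r$ singular values above $\epsilon$. By Weyl's inequalities, $S^{-1}A$ has at most $2r$ outlying singular values and at most $r$ outlying eigenvalues.

For item 2, let $T$ be a test symbol. For $\omega\in\{\pm1,\pm\iota\}$ put
\[
F_\omega=2I+\tfrac12(\omega T+\bar\omega T^*)\in\mathcal H,\qquad A_\omega=A(F_\omega).
\]
Each $A_\omega$ has at most three nonzero entries per row, and
\begin{equation}\label{eq:polar}
A(T)=\frac12\sum_\omega\bar\omega A_\omega=\frac18\sum_\omega\bar\omega A_\omega^2 .
\end{equation}
Suppose that, for every $T$ and $\omega$, some $S_\omega\in\M$ leaves at most $r$ outlying singular values $\sigma$ of $S_\omega^{-1}A_\omega$. The eigenvalues of $A_\omega^{-1}S_\omega S_\omega^*A_\omega^{-1}$ are the numbers $\sigma^{-2}$. Since $\epsilon\le1/4$, all but $r$ of them lie within $4\epsilon$ of $1$. As $\|A_\omega\|\le3$, we get $\rk_{36\epsilon}(A_\omega^2-S_\omega S_\omega^*)\le r$.

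In the eigenvalue case, the same argument applied to $A_\omega^{-1/2}S_\omega A_\omega^{-1/2}$ gives $\rk_{6\epsilon}(A_\omega-S_\omega)\le r$.

In either case, \eqref{eq:polar} provides for every $T$ a matrix $S\in\M$ with $\rk_{18\epsilon}(A(T)-S)\le4r$. Theorem~\ref{thm:lower} and \eqref{eq:phi} give $4r\ge c\,\nu M\Phi_\epsilon(\mu)/18$.
\end{proof}

\subsection{Examples}

Below, the algebras have width at most $\kappa\nu$ with $\kappa$ fixed. In the statements on optimal counts we assume $\epsilon\le\epsilon_0$ and $\mu\ge\mu_0$.

\begin{example}\label{ex:source}
Let $d=1$ and $n_i=\beta_i\eta$, with integers $\beta_i\ge1$ and $\eta\ge3$, and take $F=\e^{\iota\theta}I$. With Strang circulants, the preconditioner $S$ of \cite{source} is a direct sum of $\sum_i\beta_i$ cyclic shifts of order $\eta$. The last column of each piece gives a column of $A(F)-S$ of norm at least $1$. It is supported on the first indices of that piece and of the next one. Taking every other piece, we obtain orthogonal columns. Hence
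\[
\rk_\epsilon\big(A(F)-S\big)\ge\tfrac12\sum_i\beta_i\qquad(\epsilon<1).
\]
For pairwise distinct ratios this is at least $\nu(\nu+1)/4$. For fixed $\nu$, it is unbounded as the common denominator of the ratios grows.
\end{example}

\begin{example}
Let $d=1$, fix $\nu$, and let $n_i/n\to c_i$ with pairwise distinct limits, rational or not. For large $n$ the sizes differ pairwise by at least $\nu$, and $N=\max_in_i\ge\nu^2$. After reordering the blocks, both assumptions hold with $\mu=K=\nu$. The optimal count thus has exact order
\[
\nu\,\frac{\log(1+\epsilon\nu)}{\epsilon}.
\]
For fixed $\epsilon>0$ this is of order $\nu\log\nu$. For $\epsilon\le1/\nu$ it is of order $\nu^2$. In the latter range the construction has $V=I$, so plain cuts and circulants are optimal up to a constant factor.
\end{example}

\begin{example}
Let $d=1$ and $n_i=i$, so that $n=\nu(\nu+1)/2$. Both assumptions hold with $N=K=\nu$ and $\mu=\lfloor\sqrt\nu\rfloor$. The optimal count has order $\sqrt n\log n$ for fixed $\epsilon>0$, and order $n^{3/4}$ for $\epsilon=0$.
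\end{example}

\begin{example}
Let $d=2$ and $\mathbf n_i=(i\eta,N)$, with $N=\nu\eta$ and $\eta\ge\nu$. As in the two-level experiment of \cite{source}, the sizes differ on one level only. Here $\mu=\nu$, and for fixed $\epsilon>0$ the optimal count has order $N\nu\log\nu$. For equal sizes $(N,N)$, circulants give $O(N\nu)$.
\end{example}

\section{Conclusions}\label{sec:fin}

For unitary transforms that are independent of the symbol and leave blocks of order $O(\nu)$, unequal block sizes cost a factor of exact order $\Phi_\epsilon(\mu)$ in the worst case, when $\epsilon$ is small and $\mu$ is large. In the setting of \cite{source} with distinct ratios and fixed $\epsilon$, the number of outliers can be brought down to order $\nu\log\nu$, and no further.

These results concern orders of growth. The constants have not been optimized, the threshold $\mu_0$ given by the proof is large, and we have not tested the construction numerically. A lower bound on the number of outliers also does not by itself bound the number of Krylov iterations from below.

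Three questions remain. The signature argument uses the non-even symbol $\e^{\iota\theta}$, and we do not know the optimal count when all generating functions are even. The sharp dependence on the width, when it is much larger than $\nu$, is open. Finally, it would be useful to know whether the barrier persists for well-conditioned non-unitary transforms.

\end{document}
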